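# Optimal Spatial Prediction Under Dependent Sampling Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A spatial ensemble should compete with its library at locations that were not sampled. We determine the sampling designs under which this is possible. Allowing arbitrary dependence among sampled locations, we prove that asymptotically optimal ensembles exist if and only if a training subsample, together with one independent random location, can be coupled inside the full sample with probability tending to one. Regular grids and one-per-stratum samples fail this test, so under these designs no procedure can always match the better of two learners. For repulsive designs we give a necessary and sufficient condition at every library size. For negatively associated designs we find the best possible leading constant in an oracle inequality. Under soft inhibition of order $\beta$ in $d$ dimensions, the minimax cost of combining $K$ learners is $(\log K/n)^{d/(d+\beta)}$, rather than the classical $\log K/n$.

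**Keywords:** cross-validation, spatial sampling design, oracle inequality, stochastic domination, Super Learner

## 1 Introduction

Maps of soil properties, pollutants and land cover are built from measurements at a limited number of sites. These sites are seldom chosen independently. Surveyors spread them out using grids, strata or inhibition, so that selecting one site changes the chance of selecting another.

Super Learner [1] combines a library of predictors by cross-validation. With independent, identically distributed observations it satisfies an oracle inequality [2], and the optimal cost of combining $K$ predictors is of order $\log K/n$ [3]. Davies and van der Laan [4] brought the method to spatial prediction. Their goal was accuracy at unobserved locations, but their fixed design inequality measures risk at the sampled validation sites. They identified dependent sampling designs as an open problem.

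Later work has mostly concerned the estimation of map accuracy. Roberts et al. [5] recommend spatially blocked folds, while Wadoux et al. [6] argue for probability samples. Burt et al. [7] estimate risk under a smoothness assumption, Brenning and Suesse [8] reweight validation losses, and Young [9] compares fold geometries for a field that is constant on blocks. In survey sampling, Zhang and Lee [10] construct design-unbiased risk estimates for ensembles. An et al. [11] characterize, among designs with symmetric support, those for which uniform splitting gives conditionally independent folds. These results leave open which designs allow an ensemble of any kind to match its library over the whole domain.

This paper answers that question. We show that such ensembles exist precisely when the design contains, after suitable randomization, an independent simple random validation sample. The necessity of this condition applies to all procedures, whether or not they use cross-validation. We then determine how large a library a repulsive design can support, what can be guaranteed when the condition fails, and the minimax rate under soft inhibition.

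## 2 Problem formulation

Let $D$ be a compact metric space, such as a region of $\mathbb R^d$ or a finite grid of pixels. A probability measure $w$ on $D$ describes where predictions are wanted. Throughout, $X,X_1,X_2,\ldots$ are independent draws from $w$, independent of the sample.

A *design* is the known law of a random finite set $S\subset D$. We put $\chi=\mathbb P(X\in S)$. This is zero when $w$ has no atoms, and it is the sampling fraction when $w$ is uniform on a finite grid. As in [4], the target is a fixed realization of the spatial process, here an arbitrary Borel function $Y:D\to[-1,1]$. We observe $\{(s,Y(s)):s\in S\}$.

Give each $s\in S$ an independent uniform time $\tau_s\in[0,1]$, and let $S_t=\{s\in S:\tau_s\le t\}$. For a validation proportion $p\in(0,1)$, the training set is $T=S_{1-p}$.

A *learner* is a measurable rule that turns the data on a finite set into a function $D\to[-1,1]$. For a library of $K\ge2$ learners, let $\psi_1,\ldots,\psi_K$ be their fits on $T$. An *ensemble* $\hat\psi$ is any such rule, possibly randomized, that may use all the data and full knowledge of the design and library. Write
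$$L(\psi,x)=\{\psi(x)-Y(x)\}^2,\qquad R(\hat\psi,Y)=\mathbb E L(\hat\psi,X),\qquad R_k(Y)=\mathbb E L(\psi_k,X).$$
Our object of study is the minimax regret of the design,
$$\mathcal R(K,p)=\sup_{\text{libraries of size }K}\ \inf_{\hat\psi}\ \sup_Y\Big\{R(\hat\psi,Y)-\min_{k\le K}R_k(Y)\Big\}.$$
It is the smallest remainder possible in an oracle inequality that, like those of [2, 4], holds for all bounded surfaces and libraries. It lies in $[0,1]$ and is nondecreasing in $K$. It is nonincreasing in $p$, because a learner can be replaced by the average of its fits over further thinnings.

Measurement error is easily included when $D$ is finite. Suppose we observe $Y^\star=Y+\epsilon\in[-1,1]$, with $\epsilon$ independent of $S$. Conditioning on $\epsilon$ shows that our upper bounds hold for predicting $Y^\star$, however the errors are correlated. If the errors are independent with mean zero, then $|\mathbb E\,\epsilon(X)\hat\psi(X)|\le\chi$ for every predictor. The bounds then also hold for predicting $Y$, after adding $4\chi$.

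## 3 A sequential ensemble algorithm

Our ensembles use the classical progressive mixture rule [12, 13]. Given validation sites $v_1,v_2,\ldots$ and weights $a_j\in[0,1]$, define the convex combinations
$$F_j=\sum_{k=1}^K\alpha_j(k)\psi_k,\qquad \alpha_j(k)\propto\exp\Big\{-\frac18\sum_{i<j}a_iL(\psi_k,v_i)\Big\}.$$
For every finite sequence of sites and weights, and every $k$,
$$\sum_j a_j\{L(F_j,v_j)-L(\psi_k,v_j)\}\le 8\log K. \tag{1}$$
To see this, let $Z_j$ be the normalizing sum of $\alpha_j$. The map $u\mapsto e^{-a_j(u-y)^2/8}$ is concave where $|u-y|\le2$, so $Z_{j+1}/Z_j\le e^{-a_jL(F_j,v_j)/8}$. Multiply over $j$, use $Z_1=K$, and bound the final sum below by its $k$th term.

Inequality (1) requires nothing of the design. The issue is whether it can be transferred from the validation sites to $X$.

### 3.1 Key theoretical results

For random finite sets $A$ and $B$, let $\delta(A,B)$ be the infimum of $\mathbb P(A\not\subset B)$ over all couplings of their laws. Define the *insertion deficiencies*
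$$\eta_m(p)=\delta\big(T\cup\{X_1,\ldots,X_m\},\,S\big).$$
They involve neither the surface nor the learners.

**Theorem 1 (arbitrary designs).**

*Finite sample result.* For every design, $K\ge2$, $m\ge1$ and $0<p'\le p/m$,
$$\eta_1(p)-\chi\ \le\ \mathcal R(2,p)\ \le\ \mathcal R(K,p)\ \le\ \eta_m(p)+\frac{8\log K}{m}, \tag{2}$$
$$\eta_m(p)\le m\,\eta_1(p')+m^2p'. \tag{3}$$

*Asymptotic implications.* Consider any sequence of domains, measures and designs, indexed by $n$, with $\chi\to0$. The following are equivalent.

1. $\mathcal R(2,p)\to0$ for every $p\in(0,1)$.
2. $\eta_1(p)\to0$ for every $p\in(0,1)$.
3. $\eta_{m_n}(p_n)\to0$ for some $m_n\to\infty$ and $p_n\to0$.
4. $\mathcal R(K_n,p_n)\to0$ for some $K_n\to\infty$ and $p_n\to0$.

Statement 4 is the optimality one wants from Super Learner: a growing library, trained on nearly all the data, is matched over the whole domain. Statement 3 says that, with probability tending to one, we can extract from $S$ a training set and a growing independent validation sample. Statement 2 reduces both to a test involving one extra site.

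The test is often easy to apply. Call a family $\mathcal W$ of finite sets *increasing* if it is closed under adding sites. For any measurable increasing $\mathcal W$,
$$\eta_1(p)\ge\mathbb P(T\cup\{X\}\in\mathcal W)-\mathbb P(S\in\mathcal W). \tag{4}$$

We next ask how fast the library may grow. Suppose $|S|=n$ and $S$ has joint intensities $\rho$ relative to $w$. This means that the expected sum of a function over ordered $j$-tuples of distinct sampled sites equals its integral against $\rho\,dw^{\otimes j}$. Define
$$\Lambda(x\mid B)=\frac{\rho(B\cup\{x\})}{\rho(B)},\qquad \Lambda_t=\Lambda(X\mid S_t),$$
with $\Lambda(x\mid B)=0$ if $x\in B$ or $\rho(B)=0$. On a finite domain with $w>0$, the ratio equals $\mathbb P(x\in S\mid B\subset S)/w(x)$. We call the design *repulsive* if $\Lambda(x\mid B)$ is nonincreasing in $B$. Put $\kappa=\lfloor\log_2K\rfloor$.

**Theorem 2 (every library size).**

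*Finite sample result.* For any design of fixed size with joint intensities, and any $z>0$,
$$\mathcal R(K,p)\le4\sup_{t\le1-p/2}\mathbb P(\Lambda_t\le z)+\frac{16\log K}{pz}. \tag{5}$$
If also $D$ is finite, $w>0$ and the design is repulsive, then for $z\ge\kappa$,
$$\mathcal R(K,p)\ge\frac{p\kappa}{4z}\,\mathbb P\big(\Lambda_{(1-p)^2}\le z\big)^2-2\chi. \tag{6}$$

*Asymptotic implications.* For a sequence of such repulsive designs with $\chi\to0$, and any $K_n\ge2$, we have $\mathcal R(K_n,p)\to0$ for every $p\in(0,1)$ if and only if
$$\Lambda_t/\log K_n\to\infty\quad\text{in probability, for every }t\in(0,1).$$

The ensemble attaining (5) is explicit. It visits the sites with times in $(1-p,1-p/2)$ in order, using the weights
$$a_s=(1-\tau_s)\min\{1,\ z/\Lambda(s\mid S_{\tau_s-})\}. \tag{7}$$
With $F_t$ denoting the mixture in force just before time $t$, it returns $(2/p)\int_{1-p}^{1-p/2}F_t\,dt$.

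When these conditions fail, a larger leading constant may still be attainable.

**Theorem 3 (the optimal leading constant).** Let $D$ be finite, $|S|=n$ and $\mathbb P(x\in S)=nw(x)>0$. Suppose that, for each $x$, the indicator of $x\in S$ has nonpositive covariance with every increasing function of $S\setminus\{x\}$. Then every library has an ensemble satisfying, for all $Y$,
$$R(\hat\psi,Y)\le\frac1p\min_kR_k(Y)+\frac{8\log K}{pn}. \tag{8}$$
Over this class of designs, $1/p$ cannot be replaced by a smaller constant with any remainder that vanishes as $n\to\infty$, even for $K=2$.

The covariance condition follows from negative association. Strongly Rayleigh designs satisfy it and are also repulsive [14]. They include simple and stratified random sampling, determinantal sampling, conditional Poisson sampling and Sampford sampling [14, 15]. Theorems 1–3 are proved in Appendix A.

## 4 Cross-validation and dependent designs

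By identity (10) below, ordinary cross-validation estimates a risk weighted by $\Lambda(x\mid T)$. It learns little about locations that the training set makes unlikely. Under a spatially balanced design these are the locations close to training sites, where interpolators can differ greatly. Weighting by conditional inclusion probabilities, as Zhang and Lee [10] do, removes the bias where those probabilities are positive. Formula (7) is a sequential, truncated form of their idea, and Cronie et al. [16] use related identities for thinned point processes. Our lower bounds show when no other correction can succeed.

Spatial blocking does not remove the obstruction. Theorem 1 and its proof remain valid if the blocks of a fixed finite partition, rather than single sites, are withheld independently with probability $p$. Nor can the benchmark in general be strengthened to learners trained on the full sample. The lower bound in (2) also holds at $p=0$. For $|S|=n$ and $\chi=0$, taking $\mathcal W=\{B:|B|>n\}$ then gives regret one.

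Several tools in the proofs are borrowed. Comparing sampling plans by stochastic domination goes back to Torgersen [17], and the duality we use is Strassen's [18]. The hard surfaces are built from a secret sharing scheme for general access structures, an idea due to Ito et al. [19]. Jafar et al. [20] used secret sharing for a different lower bound in learning theory. The coupling in Theorem 3 is familiar from Poisson approximation [21].

## 5 Study of common designs

Unless stated otherwise, $D$ is now the torus $[0,1)^d$ with the maximum distance and $w$ is uniform, so $\chi=0$.

**Random regular sampling.** Let $S$ be a uniformly shifted lattice of $n$ sites, and let $\mathcal W$ consist of the sets contained in no shift of the lattice. By (2) and (4), $\mathcal R(2,p)\ge1-p^n$. This is almost the regret of ignoring the data. Appendix A.4 shows that on fine pixel grids no finite leading constant helps.

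**Stratified sampling.** Draw $b$ independent uniform sites in each of $n/b$ strata of equal volume. Let $\mathcal W$ consist of the sets with more than $b$ sites in some stratum. Here $\Lambda_t$ has the law of $(n/b)\,\mathrm{Bin}(b,1-t)$. Using (4) for the lower bound, and (5) with $z=np/4$ and Chebyshev's inequality for the upper bound, we obtain
$$(1-p)^b\le\mathcal R(K,p)\le\frac{32}{pb}+\frac{64\log K}{p^2n}.$$
Thus, when $\log K=o(n)$, the regret vanishes if and only if $b\to\infty$.

**Minimum-distance sampling.** Suppose the $n\ge2$ sites are always at least $r$ apart, and let $\mathcal W$ consist of the sets that violate this rule. The open balls of radius $r/2$ about the sites are disjoint, so $\mathcal R(2,p)\ge(1-p)nr^d$. Any separation comparable to $n^{-1/d}$ therefore rules out asymptotic optimality.

**Soft inhibition.** For $\beta>0$, let the $n$ sites have joint density proportional to $\prod_{i<j}\phi(s_i,s_j)$, where
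$$\phi(s,s')=\min\{1,|s-s'|/r\}^\beta,\qquad(2r)^d=1/(4n).$$

**Determinantal sampling.** Let $n=(2M+1)^d$ and $e(x)=(e^{2\pi i\langle k,x\rangle})_{k\in\{-M,\ldots,M\}^d}$. The Fourier determinantal design has joint density $|\det(e(s_1),\ldots,e(s_n))|^2/n!$.

**Theorem 4.**

(a) Under soft inhibition, for all $n$ and $K\ge2$,
$$\mathcal R(K,p)\asymp\min\{1,\log K/n\}^{d/(d+\beta)},$$
with constants depending only on $d$, $\beta$ and $p$.

(b) Under the Fourier determinantal design, $\mathcal R(K_n,p)\to0$ for every $p$ whenever $\log K_n=o(n)$.

The proof is in Appendix B. As $\beta$ grows, the exponent in (a) moves from one, as under independent sampling, to zero, as under minimum-distance sampling.

## 6 Worked example: choosing between two Kriging predictors

The failure of stratified sampling can be seen with ordinary learners. Draw one site from each of $n$ equal strata, and divide each stratum into two halves. In stratum $j$, let $Y=\xi_j$ on the first half and $Y=\theta\xi_j$ on the second. The $\xi_j$ are independent random signs, and $\theta\in\{-1,1\}$ is common to all strata. The library consists of the simple Kriging predictors for the two possible covariance functions.

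The correct predictor is exact in each stratum containing a training site, and it predicts zero elsewhere. Its risk is $p$, while the other predictor has risk $2-p$. For $p=0.1$, these are 0.1 and 1.9. Yet a validation site never shares a stratum with a training site, so the two cross-validated risks are identical.

In fact the law of the whole data set is the same for both values of $\theta$. Averaged over $\theta$ and the $\xi_j$, every ensemble has loss at least one on the unsampled half of each stratum. Its average risk is therefore at least 0.5, five times that of the oracle, for every $n$.

## 7 Conclusion/discussion

We have characterized the sampling designs under which an ensemble can match an arbitrary library at unobserved locations. The regular and stratified designs simulated in [4] are not among them. This does not conflict with the inequality proved there, which concerns sampled sites, or with good performance on particular surfaces. Our lower bounds are worst-case statements and use rough surfaces. They show that, under these designs, an optimality guarantee needs assumptions on the surface or the learners.

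The results also suggest remedies. One can let the number of sites per stratum grow, or use a determinantal design. One can also add $m$ independent draws from an atomless $w$ to any design. About $pm$ of them are withheld from $T$, so (2) gives vanishing regret once $m/\log K\to\infty$.

Some questions remain. The coupling behind Theorem 1 may be hard to compute for a general design. We have determined the admissible growth of the library only for repulsive designs and particular examples. We also do not know the exact rate for the determinantal design.

## APPENDIX A. Oracle Inequalities and Lower Bounds for Dependent Designs

### A.1 A lower bound for all ensembles

**Definitions.** Let $c:D\to C$ be a Borel map to a finite set of *cells*. Write $\bar S$, $\bar T$ and $\bar X$ for the images of $S$, $T$ and $X$. For each $i\in C$, let $\mathcal U_i$ be an increasing family of subsets of $C\setminus\{i\}$. Say that $B\subset C$ *opens* $i$ if $B\setminus\{i\}\in\mathcal U_i$. Let $\ell$ be the number of cells of $\bar S$ that $\bar S$ opens, and put
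$$\pi_T=\mathbb P(\bar T\text{ opens }\bar X),$$
$$\pi_S=\mathbb P(\bar X\in\bar S)+\mathbb E\big[\mathbf 1\{\bar X\notin\bar S,\ \bar S\text{ opens }\bar X\}\min(1,\ell/\kappa)\big].$$

**Lemma 1.** For every $\lambda\ge0$ and $\varepsilon>0$, there is a library of size $K$ for which every ensemble satisfies
$$\sup_Y\Big\{R(\hat\psi,Y)-\lambda\min_kR_k(Y)\Big\}\ge1-\pi_S-\lambda(1-\pi_T)-\varepsilon.$$
In particular, $\mathcal R(K,p)\ge\pi_T-\pi_S$.

**Proof.** We construct a random library and a random surface, independent of $(S,T,X)$.

*The surface.* Let $J=2^{\kappa-1}$, and let $\theta_1,\ldots,\theta_J$ be independent uniform elements of $\{-1,1\}^C$. Let $\Theta$ be the list $(\pm\theta_1,\ldots,\pm\theta_J)$, and choose $\theta$ uniformly from it.

Independently of these, and independently over $i\in C$, do the following. If $\emptyset\in\mathcal U_i$, set $\xi_i=1$. Otherwise let $\xi_i$ be a uniform sign. In that case, independently for each $B\in\mathcal U_i$, give one sign to each cell of $B$, uniformly subject to the product of these signs being $\xi_i$. Call these signs *shares*.

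A set that opens $i$ can compute $\xi_i$ from its shares. A set that does not open $i$ misses a cell of every $B\in\mathcal U_i$, so its shares are independent of $\xi_i$. Given all shares held by a set, the $\xi_i$ of the unopened cells are therefore independent uniform signs.

Fix $h\in(0,1)$. Encode the shares held by cell $i$, through a fixed injection, as a number $h_i\in(0,h)$. On cell $i$, define
$$Y=\theta(i)\,\xi_i\,(1-h_i).$$
An observation in cell $i$ reveals exactly its shares and the product $\theta(i)\xi_i$.

*The library.* There is one learner for each entry $\theta'$ of $\Theta$, with repetitions to bring the size to $K$. On cell $i$ it predicts $\theta'(i)\xi_i$ if its training cells open $i$, and zero otherwise. It also predicts zero on data not of the above form. The learner with $\theta'=\theta$ has risk at most $1-\pi_T+h^2$.

*The ensemble.* Allow the ensemble to know $\Theta$, and condition on $S$ and $X$. Let $\sigma=\theta(\bar X)\xi_{\bar X}$, and let $\mu$ be its conditional mean given $\Theta$ and the data. Since $|Y(X)-\sigma|\le h$, every prediction has expected loss at least $1-\mathbb E\mu^2-4h$. We bound $\mathbb E\mu^2$ in three cases.

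If $\bar X\in\bar S$, we use $\mu^2\le1$.

If $\bar X\notin\bar S$ and $\bar X$ is unopened, then $\xi_{\bar X}$ is independent of the data, $\Theta$ and $\theta$. Hence $\mu=0$.

Suppose finally that $\bar X\notin\bar S$ and $\bar X$ is opened. At unopened sampled cells, $\theta(i)$ is masked by an independent uniform sign. The posterior of $\theta$ is thus uniform on the entries of $\Theta$ that agree with it at the $\ell$ opened sampled cells. If $\ell=0$, symmetry gives $\mu=0$. If $\ell\ge1$, each pair $\pm\theta_j$ supplies at most one agreeing entry, and the number $V$ of such entries has the law of $1+\mathrm{Bin}(J-1,2^{1-\ell})$. Their values at $\bar X$ are independent uniform signs, so
$$\mathbb E\mu^2=\mathbb E(1/V)\le\min\Big\{1,\frac1{J2^{1-\ell}}\Big\}=\min\{1,2^{\ell-\kappa}\}\le\min\{1,\ell/\kappa\}.$$
The last step holds because $2^j/j$ is nondecreasing on the positive integers.

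The ensemble's average risk is therefore at least $1-\pi_S-4h$, however it depends on $\Theta$. Hence for some value of $\Theta$, every ensemble has average value of $R-\lambda\min_kR_k$ at least $1-\pi_S-4h-\lambda(1-\pi_T+h^2)$. The supremum over $Y$ is at least this average. Taking $h$ small finishes the proof. ■

### A.2 Proof of Theorem 1

**Upper bound in (2).** Let $T'$ be a copy of $T$. Couple $(T',X_1,\ldots,X_m)$, whose components are independent, with $S$ so that $T'\cup\{X_1,\ldots,X_m\}\subset S$ except with probability at most $\eta_m(p)+\varepsilon$. After observing $S$, draw $(T',X_1,\ldots,X_m)$ from its conditional law.

Let $\bar F=m^{-1}\sum_{j\le m}F_j$, where the library is fitted on $T'$, $v_j=X_j$ and $a_j=1$. Return $\bar F$ if the inclusion holds, in which case it is computable from the data. Otherwise return zero, at a loss of at most one. Since $X_j$ is independent of $F_j$ and of the fitted learners, convexity and (1) give
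$$\mathbb EL(\bar F,X)\le\frac1m\sum_{j=1}^m\mathbb EL(F_j,X_j)\le R_k(Y)+\frac{8\log K}m.$$
Add the probability of failure and let $\varepsilon\to0$.

**Lower bound in (2).** We use the finite form of Strassen's theorem [18]: for random subsets $A,B$ of a finite set,
$$\delta(A,B)=\max_{\mathcal W\text{ increasing}}\{\mathbb P(A\in\mathcal W)-\mathbb P(B\in\mathcal W)\},$$
and an optimal coupling exists.

Let $c$ send each point of $D$ to a point of a finite set $C\subset D$ within distance $h$. Take a maximizing $\mathcal W$ for $A=\bar T\cup\{\bar X\}$ and $B=\bar S$, and set
$$\mathcal U_i=\{B'\subset C\setminus\{i\}:B'\cup\{i\}\in\mathcal W\}.$$
Then $\pi_T=\mathbb P(\bar T\cup\{\bar X\}\in\mathcal W)$, and $\ell\ge1$ implies $\bar S\in\mathcal W$. Lemma 1 with $K=2$ yields
$$\mathcal R(2,p)\ge\delta(\bar T\cup\{\bar X\},\bar S)-\mathbb P\{\operatorname{dist}(X,S)\le2h\}.$$

As $h\to0$, the last probability tends to $\chi$. The closed subsets of $D$ form a compact space under the Hausdorff metric, with the empty set as an isolated point. So along a subsequence, the optimal couplings converge weakly to a coupling of $T\cup\{X\}$ and $S$. Noninclusion is an open condition, and the portmanteau theorem shows that the lower limit of the $\delta$ term is at least $\eta_1(p)$.

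**Inequality (3).** Let $\Gamma$ act on a random set by deleting each site independently with probability $p'$ and then adding a fresh draw from $w$. Using the same deletions and the same new site for two coupled sets shows that $\delta(\Gamma A,\Gamma B)\le\delta(A,B)$. Gluing couplings shows that $\delta$ satisfies the triangle inequality. Therefore
$$\delta(\Gamma^mS,S)\le m\,\delta(\Gamma S,S)=m\,\eta_1(p').$$

To realize $\Gamma^mS$, first draw $S,X_1,\ldots,X_m$. Then toss one deletion coin per round for each distinct site among them. The sites of $S$ that pass all $m$ tosses lie in $\Gamma^mS$. They form a copy of $S_{(1-p')^m}$, independent of the $X_j$. Since $(1-p')^m\ge1-p$, this set can be thinned to a copy of $T$. Each $X_j$ is absent from $\Gamma^mS$ with probability at most $mp'$. Hence $\delta(T\cup\{X_1,\ldots,X_m\},\Gamma^mS)\le m^2p'$, and the triangle inequality gives (3).

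**Asymptotic implications.** Statement 1 implies 2 by (2). Under statement 2, inequality (3) with $p=1/m$ and $p'=m^{-3}$ gives $\limsup_n\eta_m(1/m)\le1/m$ for each $m\ge2$. Letting $m_n$ grow slowly enough gives statement 3. Statement 3 implies 4 by (2), on choosing $K_n\to\infty$ with $\log K_n=o(m_n)$. Statement 4 implies 1 by the monotonicity of $\mathcal R$. ■

### A.3 Proof of Theorem 2

**Two identities.** Let $\mathcal H_t$ be $S_t$ together with its times. For bounded measurable $g$,
$$\mathbb E\sum_{s\in S}g(s,\tau_s,\mathcal H_{\tau_s-})=\int_0^1\mathbb E[\Lambda_t\,g(X,t,\mathcal H_t)]\,\frac{dt}{1-t}, \tag{9}$$
$$\mathbb E\sum_{s\in S\setminus S_t}g(s,S_t)=\mathbb E[\Lambda_t\,g(X,S_t)]. \tag{10}$$
Indeed, a history $\mathcal H_t$ with site set $B$ has density $\rho(B)(1-t)^{n-|B|}$. The same history with a further site at $x$, at time $t'\ge t$, has intensity $\rho(B\cup\{x\})(1-t)^{n-|B|-1}$. The ratio is $\Lambda(x\mid B)/(1-t)$. Setting $t'=t$ gives (9), and integrating over $t'\in(t,1)$ gives (10).

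**Upper bound.** Put $G_t=L(F_t,X)-L(\psi_k,X)\le4$. Apply (1) with the weights (7), and take expectations using (9):
$$\int_{1-p}^{1-p/2}\mathbb E[\min(\Lambda_t,z)\,G_t]\,dt\le8\log K.$$
Also $G_t\le z^{-1}\min(\Lambda_t,z)G_t+4\cdot\mathbf 1\{\Lambda_t\le z\}$. Averaging over $t$ and using convexity of the loss proves (5).

**Lower bound.** Let $q=1-p$ and $a=\mathbb P(\Lambda_{q^2}\le z)$. Draw independent sets $G,H\subset D$, including each site independently with probability $q$ and $\gamma$, respectively. Apply Lemma 1 with sites as cells. Take $\mathcal U_x$ to be the empty family for $x\notin H$, and
$$\mathcal U_x=\{B\subset D\setminus\{x\}:\Lambda(x\mid B\cap G)\le z\}\qquad\text{for }x\in H.$$
These families are increasing because the design is repulsive. We average the lemma over $G$ and $H$.

Since $T\cap G$ has the law of $S_{q^2}$, we have $\mathbb E\pi_T\ge\gamma a-\chi$. Since $\ell$ depends on $H$ only through $H\cap S$, we have $\mathbb E\pi_S\le\chi+\gamma\,\mathbb E\ell/\kappa$. Whether $S$ opens $s$ does not depend on whether $s\in G$, so (10) gives
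$$\mathbb E\ell=\frac\gamma p\,\mathbb E\sum_{s\in S\setminus G}\mathbf 1\{\Lambda(s\mid S\cap G)\le z\}=\frac\gamma p\,\mathbb E[\Lambda_q\mathbf 1\{\Lambda_q\le z\}]\le\frac{\gamma z}p.$$
Thus $\mathcal R(K,p)\ge\gamma a-\gamma^2z/(p\kappa)-2\chi$. Choosing $\gamma=ap\kappa/(2z)\le1$ proves (6).

**Asymptotic implications.** Under repulsion, $\Lambda_t$ is nonincreasing in $t$. For sufficiency, put $z=u\log K_n$ in (5), let $n\to\infty$, and then let $u\to\infty$. For necessity, put $z=u\kappa$ and $p=1-\sqrt t$ in (6), for each fixed $u\ge1$. ■

### A.4 Proof of Theorem 3

Let $S^x$ have the law of $S\setminus\{x\}$ given $x\in S$. The covariance condition gives $\mathbb P(S^x\in\mathcal W)\le\mathbb P(S\in\mathcal W)$ for every increasing $\mathcal W$. By Strassen's theorem, we can draw $S^x$ as a subset of the observed sample.

To predict at $x$, draw $S^x$, give its sites fresh times, and draw $t$ uniformly from $(1-p,1)$. Fit the library on the sites of $S^x$ with times at most $1-p$. Validate in order, with unit weights, on those with times in $(1-p,t)$. Return $F_t(x)$.

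This prediction has the same law as the one made at $x$ by the unit-weight algorithm run on all of $S\setminus T$, conditional on $x\in S\setminus T$. That event has probability $npw(x)$. Hence, by (1) and (10),
$$np\,R(\hat\psi,Y)=\mathbb E\sum_{s\in S\setminus T}L(F_{\tau_s},s)\le\mathbb E[\Lambda_{1-p}L(\psi_k,X)]+8\log K.$$
The covariance condition, applied to $\mathbf 1\{B\subset S\}$ with $x\notin B$, gives $\Lambda\le n$. This proves (8).

For sharpness, let $w$ be uniform and draw one site from each of $n$ strata of $M$ sites. Let $\mathcal U_x$ consist of the sets containing another site of the stratum of $x$. Then $\ell=0$, $\pi_S=1/M$ and $\pi_T=(1-p)(1-1/M)$. The bound in Lemma 1 is at least $1-1/M-\lambda(p+1/M)-\varepsilon$. If $\lambda<1/p$, this is a positive constant independent of $n$ for large $M$ and small $\varepsilon$. ■

The same argument treats regular sampling on $N$ pixels partitioned into lattices of size $n$. Let $\mathcal U_x$ consist of the sets with a site outside the lattice through $x$. Again $\ell=0$, and the bound is at least $1-n/N-\lambda(p^n+n/N)-\varepsilon$. So no fixed leading constant is possible when $n\to\infty$ and $n/N\to0$.

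## APPENDIX B. Inhibitory and Determinantal Designs

### B.1 Proof of Theorem 4(a)

Constants $C$ and $C_0$ depend only on $d$, $\beta$ and $p$.

**Density bounds.** Given the other sites, $s_i$ has density $Z^{-1}\prod_{j\ne i}\phi(\cdot,s_j)$, where $3/4\le Z\le1$. It follows that any $j$ sites have joint density at most $2^j$ times the product of $\phi$ over their pairs.

It also follows that, given some of the sites, each remaining site has density at most 2. With conditional probability at least $1/2$, none of them lies within $r$ of a given point $x$. Averaging the full conditional density therefore gives
$$\Lambda(x\mid B)\ge\tfrac12(n-|B|)\prod_{s\in B}\phi(x,s). \tag{11}$$

**Upper bound.** We claim that for $x\in D$ and $0<\varepsilon<1$,
$$\mathbb P\Big\{\prod_{s\in S}\phi(x,s)\le\varepsilon^{\beta/d}\Big\}\le C\varepsilon. \tag{12}$$
On this event, some $j\ge1$ sites lie within $r$ of $x$, and the numbers $u_i=(|s_i-x|/r)^d$ have product at most $\varepsilon$. Label the nearest of them $s_1$. Then $\phi(s_1,s_i)\le2^\beta u_i^{\beta/d}$ for $i\ge2$.

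There are at most $n^j/(j-1)!$ choices of indices, and the volume element is $du_i/(4n)$. Integrating first over $u_1\le\varepsilon/\prod_{i\ge2}u_i$ bounds the probability by
$$\sum_{j\ge1}\frac{n^j\,2^j}{(j-1)!\,(4n)^j}\ \varepsilon\Big(2^\beta\int_0^1u^{\beta/d-1}du\Big)^{j-1}\le\varepsilon\exp(2^\beta d/\beta).$$
This proves (12).

For $t\le1-p/2$, Chebyshev's inequality gives $n-|S_t|\ge np/4$ except with probability at most $8/(np)$. Using (11) and (12) in (5), with $z=np\,\varepsilon^{\beta/d}/8$, we obtain
$$\mathcal R(K,p)\le C\Big(\varepsilon+\frac1n+\frac{\log K}{n\varepsilon^{\beta/d}}\Big).$$
If $\log K<n$, take $\varepsilon=(\log K/n)^{d/(d+\beta)}$. Otherwise use $\mathcal R\le1$.

**Lower bound.** Divide $D$ into $M$ congruent cubes, and put $u=n/M$. Let $\ell_0$ count the sampled sites that share a cube with another sampled site. The density bounds give
$$\mathbb E\ell_0\le\frac{2n^2}M\Big(\frac{M^{-1/d}}r\Big)^\beta=C_0\,n\,u^{1+\beta/d},\qquad C_0\ge1.$$

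Subdivide the cubes into small equal cells. Let $\mathcal U_i$ consist of the sets containing another cell in the cube of $i$. Then $\ell\le\ell_0$. The sample occupies at most $n$ cubes, and $n-\ell_0$ of its sites are alone in their cubes. As the cells shrink,
$$\pi_T\ge(1-p)\frac{n-\mathbb E\ell_0}M-o(1),\qquad\pi_S\le\frac{u\,\mathbb E\ell_0}\kappa+o(1).$$
Lemma 1 now gives
$$\mathcal R(K,p)\ge u\big\{1-p-C_0u^{1+\beta/d}(1+n/\kappa)\big\}.$$
Choose the smallest $d$th power $M$ for which the braces are at least $(1-p)/2$. Then $M>1$, and consecutive $d$th powers differ by a factor of at most $2^d$. Hence $u\asymp(1+n/\kappa)^{-d/(d+\beta)}$, which is the required order. ■

### B.2 Proof of Theorem 4(b)

The joint intensity $\rho(B)$ is the Gram determinant of $\{e(s):s\in B\}$ [22]. So $\Lambda(x\mid B)$ is the squared distance from $e(x)$ to the span of these vectors. It is nonincreasing in $B$ and lies in $[0,n]$.

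Fix $t=1-p/2$ and put $g(u)=n^{-1}\Lambda(n^{-1/d}u\mid S_t)$. This is a trigonometric polynomial bounded by one, with angular frequencies at most $2\pi$ in each coordinate. Bernstein's inequality bounds its derivatives of total order $j$ by $(2\pi)^j$. Taylor expansion then gives
$$|g(\zeta)|\le\exp\Big(2\pi\sum_{i=1}^d|\operatorname{Im}\zeta_i|\Big),\qquad\zeta\in\mathbb C^d. \tag{13}$$

Fix $H>0$, let $Q=[0,H]^d$, and take $n>H^d$. Let $N_Q$ count the sites of $S\setminus S_t$ in $n^{-1/d}Q$. Its mean is $\nu=(1-t)H^d$. Its variance is at most $\nu$, because $\rho(\{x,x'\})\le n^2$. By (10), $\int_Qg=\mathbb E(N_Q\mid S_t)$. Chebyshev's inequality therefore gives $\int_Qg\ge\nu/2$ except with probability at most $4/\nu$.

Let $\mathcal G$ be the class of entire functions that are real on $\mathbb R^d$, satisfy (13), and have $\int_Qg\ge\nu/2$. By Montel's theorem, $\mathcal G$ is compact under locally uniform convergence. No member vanishes identically, so each has a real zero set of measure zero. It follows that
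$$\omega_H(\varepsilon)=\sup_{g\in\mathcal G}H^{-d}\operatorname{vol}\{u\in Q:|g(u)|\le\varepsilon\}\longrightarrow0\qquad\text{as }\varepsilon\to0.$$
Otherwise some convergent sequence in $\mathcal G$ would have a limit vanishing on a set of positive measure.

By translation invariance, the law of $\Lambda(x\mid S_t)$ does not depend on $x$. Averaging over $x\in n^{-1/d}Q$ gives
$$\mathbb P(\Lambda_t\le\varepsilon n)\le4/\nu+\omega_H(\varepsilon).$$
Insert this in (5) with $z=\varepsilon n$. Letting $n\to\infty$, then $\varepsilon\to0$, and then $H\to\infty$ shows that the regret tends to zero. ■

## References

1. van der Laan M, Polley E, Hubbard A. Super learner. Stat Appl Genet Mol Biol 2007;6:Article 25.
2. van der Vaart A, Dudoit S, van der Laan M. Oracle inequalities for multi-fold cross validation. Stat Decisions 2006;24:351–71.
3. Tsybakov A. Optimal rates of aggregation. In: Learning theory and kernel machines. Berlin: Springer, 2003:303–13.
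4. Davies MM, van der Laan MJ. Optimal spatial prediction using ensemble machine learning. Int J Biostat 2016;12:179–201.
5. Roberts D, Bahn V, Ciuti S, et al. Cross-validation strategies for data with temporal, spatial, hierarchical, or phylogenetic structure. Ecography 2017;40:913–29.
6. Wadoux A, Heuvelink G, de Bruin S, Brus D. Spatial cross-validation is not the right way to evaluate map accuracy. Ecol Model 2021;457:109692.
7. Burt D, Shen Y, Broderick T. Consistent validation for predictive methods in spatial settings. arXiv:2402.03527, 2024.
8. Brenning A, Suesse T. Aligning validation with deployment in spatial prediction: target-weighted cross-validation. arXiv:2603.29981, 2026.
9. Young R. Memorization justifies spatial cross-validation: a minimax theory of fold geometry under dependence. arXiv:2612.07170, 2026.
10. Zhang L-C, Lee D. Design-based individual prediction. arXiv:2301.09117, 2023.
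11. An Z, Dagdoug M, Haziza D, Tillé Y. Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904, 2026.
12. Catoni O. Statistical learning theory and stochastic optimization. Berlin: Springer, 2004.
13. Cesa-Bianchi N, Lugosi G. Prediction, learning, and games. Cambridge: Cambridge University Press, 2006.
14. Borcea J, Brändén P, Liggett T. Negative dependence and the geometry of polynomials. J Am Math Soc 2009;22:521–67.
15. Brändén P, Jonasson J. Negative dependence in sampling. Scand J Stat 2012;39:830–8.
16. Cronie O, Moradi M, Biscio C. Statistical learning and cross-validation for point processes. arXiv:2103.01356, 2021.
17. Torgersen E. Comparison of some statistical experiments associated with sampling plans. Probab Math Stat 1982;3:1–17.
18. Strassen V. The existence of probability measures with given marginals. Ann Math Stat 1965;36:423–39.
19. Ito M, Saito A, Nishizeki T. Secret sharing scheme realizing general access structure. Electron Commun Jpn III 1989;72:56–64.
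20. Jafar S, Asilis J, Dughmi S. Local regularizers are not transductive learners. In: Proceedings of the Conference on Learning Theory, 2025.
21. Barbour A, Holst L, Janson S. Poisson approximation. Oxford: Oxford University Press, 1992.
22. Hough J, Krishnapur M, Peres Y, Virág B. Determinantal processes and independence. Probab Surv 2006;3:206–29.
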